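# A Sharp Eigenvalue Threshold for Decentralized Non-Convex Learning with Mixing Matrices of Bounded Asymmetry

Claude

*Autonomous unpublished manuscript*

***Abstract*— Guarantees for gradient tracking are often stated through the second largest eigenvalue of the mixing matrix, while their proofs use the second singular value. The two can differ when the matrix is not symmetric. This paper studies what the eigenvalue alone guarantees for $N$ agents on an undirected graph. We assume that the matrix is doubly stochastic, that its nontrivial eigenvalues have modulus at most $\lambda$, and that the two weights of each link differ by a factor of at most $K$. For fixed $K>1$ and $\lambda\in(0,1)$, the answer changes at $\lambda_K=2\sqrt K/(K+1)$. Below this threshold, the mixing time is $\mathcal O(N^\alpha\log N)$ with $\alpha=\ln\lambda_K/\ln\lambda<1$, and the network factor in the communication complexity of smooth non-convex learning is $\mathcal O(N^\alpha\log^2N)$. Above it, the worst-case factor for zero-respecting algorithms is $\Theta(N)$ for any number of local steps, as it is when only connectivity is assumed. We also show that the mixing time can be a positive power of $N$ for every $K>1$ and $\lambda>0$.**

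## I. INTRODUCTION

In decentralized learning, $N$ agents exchange messages with their neighbors in a graph in order to solve

$$\min_{y\in\mathbb R^d}F(y)\triangleq\frac1N\sum_{n=1}^Nf_n(y),\tag{1}$$

where $f_n$ is a smooth, possibly non-convex loss known only to agent $n$. Gradient tracking (GT) [3]–[5] handles heterogeneous losses by averaging both the models and the gradient estimates through a mixing matrix $W$. Several GT variants save communication by taking $E$ local steps per round [1], [6], [7].

The analyses in [6], [7] need a symmetric $W$. The local stochastic GT (LSGT) method of Ge and Chang [1] drops this requirement. It asks only for a doubly stochastic matrix on an undirected graph, and its rate is stated through the second largest eigenvalue. The proof, given in [2], identifies this eigenvalue with the second singular value. That identity holds for symmetric matrices but not in general. This raises the question of how much symmetry is needed before an eigenvalue bound says anything about communication.

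The two extreme cases have been studied. For symmetric matrices with eigenvalue bound $\lambda$, the network costs a factor $(1-\lambda)^{-1/2}$, up to logarithms [8], [9]. For arbitrary matrices, the known eigenvalue bounds on the mixing time lose a factor of order $N$ [11], [12]. Mehta and Schulman [12] constructed doubly stochastic matrices with zero nontrivial eigenvalues and edge expansion at most $N^{-1/2}$, with no control on the ratio of opposite weights.

Less is known between these cases. The GT analysis in [10] covers diagonalizable non-symmetric matrices through an additional non-normality constant. Hao and Barooah [13] obtained size-independent consensus rates on lattices with asymmetric weights. However, their matrices are not doubly stochastic and do not compute the average required by (1).

In this paper, we measure asymmetry by the largest ratio $K$ between the two weights of a link. This ratio is finite for every matrix allowed in [1]. We show that, for fixed $K$ and $\lambda$, the eigenvalue bound becomes informative at

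$$\lambda_K\triangleq\frac{2\sqrt K}{K+1}.\tag{2}$$

Below $\lambda_K$, the mixing time is polynomially smaller than $N$ (Theorem 1). Above $\lambda_K$, there are bounded-degree networks on which every zero-respecting algorithm pays a factor of order $N$ (Theorem 2). Moreover, a polynomial loss in the mixing time is unavoidable for every $K>1$ and $\lambda>0$ (Theorem 3). Table I summarizes the comparison.

TABLE I: Worst-case mixing time for fixed $\lambda\in(0,1)$ and fixed $K>1$

| Result | Doubly stochastic weights | Lower bound | Upper bound |
|---|---|---|---|
| Classical | symmetric | $\Omega(1)$ | $\mathcal O(1)$ |
| [11], [12] | unrestricted | $\Omega(\sqrt N)$ | $\mathcal O(N)$ |
| This paper | asymmetry $K$, $\lambda<\lambda_K$ | $N^\beta$ | $\mathcal O(N^\alpha\log N)$ |
| This paper | asymmetry $K$, $\lambda>\lambda_K$ | $\Omega(N)$ | $\mathcal O(N)$ by [11] |

Here $\alpha=\ln\lambda_K/\ln\lambda$ and $\beta=\beta(K,\lambda)>0$. The bound $N^\beta$ holds for infinitely many $N$.

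**Notation:** $[N]=\{1,\dots,N\}$, and $e_n$ is the $n$-th coordinate vector. $J_m=\frac1m\mathbf 1\mathbf 1^\top$ is the averaging matrix of order $m$, written $J$ when the order is clear. $\|\cdot\|$ is the Euclidean or spectral norm, and $\|\cdot\|_F$ is the Frobenius norm. The symbols $\otimes$ and $\oplus$ denote the Kronecker product and the direct sum.

## II. Problem Setting

A *mixing matrix* is a nonnegative $W\in\mathbb R^{N\times N}$, $N\ge2$, whose rows and columns sum to one. Agents $n$ and $m$ are neighbors if $W_{n,m}>0$. The *nontrivial eigenvalues* of $W$ are those of its restriction to $\mathbf 1^\perp$.

**Assumption 1** *The nontrivial eigenvalues of $W$ have modulus at most $\lambda\in(0,1)$.*

**Assumption 2** *$W$ has asymmetry at most $K$, that is, $W_{n,m}\le KW_{m,n}$ for all $n,m$.*

These assumptions make the graph connected and undirected. Assumption 2 is called type-symmetry in the consensus literature [14]. It is preserved by nonnegative linear combinations. We define the mixing time as

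$$\tau(W)\triangleq\min\{k:\|W^k-J\|\le1/2\}.$$

**Assumption 3** *Each $\nabla f_n$ is $L$-Lipschitz, and $F(0)-\inf F\le\Delta$.*

**Assumption 4** *Each oracle call of agent $n$ uses a fresh sample and returns an unbiased estimate of $\nabla f_n$ with variance at most $\sigma^2$.*

In one round, each agent makes at most $E$ oracle calls and exchanges arbitrary messages with its neighbors. We consider *zero-respecting* algorithms [22], [23]. Each agent has a set of active coordinates, initially empty, on which its queries must be supported. This set grows by the supports of its oracle answers and, once per round, by the active sets of its neighbors. The output $\hat y$ is supported on the union of the active sets. LSGT started at zero is such an algorithm.

Let $T^\star$ be the smallest $T$ with the following property. For every $W$ of order $N$ satisfying Assumptions 1 and 2, some zero-respecting algorithm attains $\mathbb E\|\nabla F(\hat y)\|^2\le\epsilon$ within $T$ rounds, on all problems of all dimensions satisfying Assumptions 3 and 4. The algorithm may depend on $W$ and on the parameters.

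## III. Proposed Mixing Matrix

In this section, we construct a long, thin network whose nontrivial eigenvalues have modulus at most slightly above $\lambda_K$.

Fix $K>1$ and $p>q>0$ with $p+q=1$ and $\kappa\triangleq p/q<K$. For $2\le j\le N-1$, let

$$M_j=I-\frac j{j+1}(e_j-e_{j+1})(e_j-e_{j+1})^\top .$$

On the coordinates $(j,j+1)$, the matrices $M_j$ and $M_j^{-1}$ act as

$$\frac1{j+1}\begin{bmatrix}1&j\\ j&1\end{bmatrix}\quad\text{and}\quad\frac1{j-1}\begin{bmatrix}-1&j\\ j&-1\end{bmatrix}.\tag{3}$$

Let $M_{\rm o}$ and $M_{\rm e}$ be the products of the $M_j$ over odd and even $j$, respectively. For an integer $c$, define

$$Q=M_{\rm e}M_{\rm o},\qquad\widetilde W=pQ+qQ^{-1},\qquad R=J_c\oplus I_{N-c},\qquad W^{N,c}=R\widetilde WR.\tag{4}$$

**Proposition 1** *There is $c_0=c_0(p,K)$ such that, for $c\ge c_0$ and $N\ge2c$, the matrix $W=W^{N,c}$ is a mixing matrix of asymmetry at most $K$. It has the following properties, with constants depending only on $p$.*

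*(a) $W_{n,m}=0$ unless $|\max(n,c)-\max(m,c)|\le2$.*

*(b) The agents in $[c]$ have equal rows and equal columns, and the entries in $[c]\times[c]$ are at least $(1-3/c)/c$. For odd $j$ with $c<j\le N-2$, we have $W_{j+2,j}=p+\mathcal O(1/c)$ and $W_{j,j+2}=q+\mathcal O(1/c)$.*

*(c) All nontrivial eigenvalues lie within $\mathcal O(1/c)$ of the interval $[-2\sqrt{pq},2\sqrt{pq}]$.*

*(d) If $c\le N/4$, then $\|W^k-J\|\ge1/\sqrt2$ for all $k\le N/10$.*

*Proof: Entries.* The rows and columns of $\widetilde W$ sum to one. A block of $M_{\rm o}$ and a block of $M_{\rm e}$ share at most one index. Hence each entry of $Q^{\pm1}$ is a single product, and it vanishes when $|n-m|>2$. By (3), the pairs of opposite entries of $\widetilde W$ with $\max(n,m)>c$ are as follows.

- On $\{j,j+2\}$, they are $pj/(j+2)$ and $q(j+1)/(j-1)$. For odd $j$, the first of these is $\widetilde W_{j+2,j}$.
- On $\{j,j+1\}$ with $j\le N-2$, both are $(p-q)/j+\mathcal O(j^{-2})$.
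- On $\{N-1,N\}$, they are $p+\mathcal O(1/N)$ and $q+\mathcal O(1/N)$.

The diagonal entry is $\frac p{n(n+1)}+\frac q{(n-1)(n-2)}$ for $c<n<N$, and $\frac pN-\frac q{N-2}$ for $n=N$. For large $c$, all these entries lie in $(0,1)$, and opposite entries have ratio at most $K$.

Multiplication by $R$ averages the entries between $[c]$ and each outside agent, which preserves the ratio bound. Only three nonzero entries of $\widetilde W$ have their row in $[c]$ and their column outside. Thus the entries of $W$ in $[c]\times[c]$ are equal and sum to at least $c-3$. This proves the first claim, (a) and (b).

*Eigenvalues.* The Helmert vectors $u_k=e_1+\dots+e_k-ke_{k+1}$, $k\in[N-1]$, form an orthogonal basis of $\mathbf 1^\perp$. Since $u_j-u_{j-1}=j(e_j-e_{j+1})$, we have

$$M_ju_j=u_{j-1},\qquad M_ju_{j-1}=\frac{2u_{j-1}+(j-1)u_j}{j+1},\tag{5}$$

and $M_j$ fixes every other $u_k$. In the normalized basis, $M_j^{\pm1}$ is therefore the transposition of $j-1$ and $j$, up to an error $\mathcal O(1/j)$ supported on these two indices.

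The matrix $R$ annihilates $u_1,\dots,u_{c-1}$ and fixes the other $u_k$. So the nontrivial eigenvalues of $W$ are zero or are eigenvalues of the compression $H$ of $\widetilde W$ to $\operatorname{span}(u_c,\dots,u_{N-1})$.

List the indices $c,\dots,N-1$ with the even ones first, in increasing order, followed by the odd ones in decreasing order. Let $i(k)$ be the position of $k$ in this list, and let $X$ be the forward shift along the list. Composing the transpositions gives, in the normalized basis,

$$H=pX+qX^\top+\Xi,$$

where $\Xi_{l,k}=\mathcal O(1/c)$, and $\Xi_{l,k}=0$ if $|l-k|>2$.

By (5), the identity $Qu_k=u_{k-2}$ holds *exactly* for odd $k\ge3$. Consequently, $Q^{-1}u_k=u_{k+2}$ for odd $k\le N-3$. Hence $\Xi_{l,k}=0$ for odd $k$ and even $l$, unless $k$ is the largest odd index. It follows that every nonzero $\Xi_{l,k}$ satisfies $i(k)-i(l)\le2$.

Now apply the diagonal similarity that multiplies entry $(l,k)$ by $\kappa^{(i(k)-i(l))/2}$. It turns $pX+qX^\top$ into the symmetric matrix $\sqrt{pq}(X+X^\top)$. It enlarges each entry of $\Xi$ by a factor of at most $\kappa$. Since $\Xi$ has at most five nonzero entries in each row and column, the transformed error has norm $\mathcal O(1/c)$. The Bauer–Fike theorem gives (c).

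*Slow mixing.* Let $v$ equal $1$ on the first $\lfloor N/2\rfloor$ agents, $-1$ on the last $\lfloor N/2\rfloor$, and zero elsewhere. By (a), $W^kv$ agrees with $v$ in at least $N-1-4k\ge N/2$ nonzero coordinates. Since $Jv=0$ and $\|v\|^2\le N$, (d) follows. ∎

**Remark 1** *(Comparison with [15]–[18])* The odd and even agents form two lanes with opposite drifts, as in the lifted walk of Diaconis, Holmes and Neal [15]. The exchange probabilities $j/(j+1)$ appear in the shuffles of Angel and Holroyd [16]. A turning rate of order $1/j$ parallels the damping that Castro and Cox [17] used for the wave equation. The diagonal similarity is standard for Toeplitz matrices [18]. In (4), the backward weights come from $Q^{-1}$ instead of $Q^\top$. This choice keeps exactly zero those entries that the similarity would amplify exponentially.

## IV. Convergence Analysis

We first give the guarantee that holds below the threshold.

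**Theorem 1** *Suppose that Assumptions 1 and 2 hold with $K\ge1$ and $\lambda\le\lambda_K$. Let $\alpha=\ln\lambda_K/\ln\lambda\in[0,1]$. Then, for an absolute constant $C$,*

$$\tau(W)\le CK^2\,\frac{N^\alpha\ln N}{1-\lambda}.\tag{6}$$

*Proof:* The argument combines geometric symmetrization [19], the counting of slow modes by traces [20], and a resolvent bound of Carleman type. Let $S=(W+W^\top)/2$, and let $k$ be the smallest even integer with $\lambda^k\le1/(4N)$.

*Step 1: $S$ has few slow modes.* Assumption 2 gives $\sqrt{W_{n,m}W_{m,n}}\ge\lambda_KS_{n,m}$. Expand $\operatorname{tr}W^k$ as a sum over closed walks, and apply the arithmetic–geometric mean inequality to each walk and its reversal. This yields

$$\lambda_K^k\operatorname{tr}S^k\le\operatorname{tr}W^k\le1+N\lambda^k\le5/4.$$

By the minimality of $k$, we have $\lambda_K^{-(k-2)}\le(4N)^\alpha\le4N^\alpha$. Also, $\lambda_K^{-2}\le K$. Hence

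$$\operatorname{tr}S^k\le m\triangleq5KN^\alpha.\tag{7}$$

*Step 2: a power of $W$ has small Frobenius norm.* Let $a=2/(K+1)$. Since $W\ge aS$ entrywise, we can write $W=aS+(1-a)U$ with $U$ doubly stochastic. Convexity of the squared norm and $\|U\|\le1$ give

$$W^\top W\preceq aS^2+(1-a)I.$$

Set $t=\lceil K\max\{k,2\ln N\}\rceil$, so that $at\ge\max\{k,2\ln N\}$. For $x\in[0,1]$,

$$(ax+1-a)^t\le e^{-at(1-x)}\le x^{k/2}+1/N.$$

Indeed, $e^{-2(1-x)}\le x$ when $x\ge1/2$, and $e^{-at/2}\le1/N$ covers $x<1/2$. The majorization inequality for singular values of products gives $\|W^t\|_F^2\le\operatorname{tr}(W^\top W)^t$ [21]. By Weyl monotonicity and (7),

$$\|W^t\|_F^2\le\operatorname{tr}\big(aS^2+(1-a)I\big)^t\le m+1.$$

Thus $B=W^t-J$ satisfies $\|B\|_F^2\le m$. Since $t\ge k$, its eigenvalues have modulus at most $1/(4N)$.

*Step 3: powers of $B$ decay.* For complex $x$ with $|x|=2$,

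$$|\det(I-xB)|\ge\Big(1-\frac1{2N}\Big)^N\ge\frac12,\qquad\|I-xB\|_F^2\le N+1+4m.$$

By the arithmetic–geometric mean inequality, the product of the $N-1$ largest singular values of $I-xB$ is at most

$$\Big(\frac{N+1+4m}{N-1}\Big)^{(N-1)/2}\le e^{1+2m}.$$

Therefore $\|(I-xB)^{-1}\|\le2e^{1+2m}$. Cauchy's estimate for the series $\sum_jx^jB^j$ gives $\|B^j\|\le2^{1-j}e^{1+2m}$, which is below $1/2$ for $j=\lceil3m\rceil+4$.

Since $B^j=W^{tj}-J$, we obtain $\tau(W)\le4mt$. Finally, $k\le2+\ln(4N)/(1-\lambda)$, and (6) follows. ∎

The next theorem shows that $\lambda_K$ is the exact threshold for the communication complexity of (1).

**Theorem 2** *Fix $K>1$ and $\lambda\in(0,1)$. Let $\epsilon\le c_1L\Delta$, where $c_1$ is a small absolute constant, and let $N\ge N_0(K,\lambda)$. The worst-case zero-respecting round complexity satisfies*

$$T^\star=\mathcal O\Big(\frac{L\Delta\sigma^2}{NE\epsilon^2}+N^\alpha\ln^2N\,\frac{L\Delta}\epsilon\Big)\quad\text{if }\lambda<\lambda_K,\tag{8}$$

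$$T^\star=\Theta\Big(\frac{L\Delta\sigma^2}{NE\epsilon^2}+N\,\frac{L\Delta}\epsilon\Big)\quad\text{if }\lambda>\lambda_K.\tag{9}$$

*Here $\alpha=\ln\lambda_K/\ln\lambda$, which is less than one in (8), and the constants depend only on $K$ and $\lambda$. The lower bound in (9) holds on graphs whose degree is bounded independently of $N$.*

*Proof: Upper bounds.* Let $D$ be the diameter of the graph. Run SGD with stepsize $1/L$ at one agent, broadcasting the iterate and summing the gradients over a shortest-path tree. If each agent uses $b$ samples per iteration, the descent lemma shows that a uniformly chosen iterate among the first $i$ satisfies

$$\mathbb E\|\nabla F(\hat y)\|^2\le\frac{2L\Delta}i+\frac{\sigma^2}{Nb}.$$

Take $i=\lceil4L\Delta/\epsilon\rceil$ and $b=1+\lfloor2\sigma^2/(N\epsilon)\rfloor$. Each iteration needs at most $2D+\lceil b/E\rceil$ rounds, and $D<N$ gives the upper bound in (9).

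For $k=\tau(W)\lceil\log_2(2N)\rceil$, we have $\|W^k-J\|\le1/(2N)$, so all entries of $W^k$ are positive. Hence $D\le k$, and Theorem 1 gives (8).

*Lower bound.* Let $\lambda>\lambda_K$. Choose $p,q$ with $1<p/q<K$ and $2\sqrt{pq}<\lambda$. By Proposition 1, $W^{N,c}$ satisfies Assumptions 1 and 2 for a sufficiently large constant $c$, and its degrees are at most $c+3$. For $N\ge4c$, the first and the last $\lfloor N/4\rfloor$ agents are at distance at least $N/4$.

Following [8], [9], we split the chain function of [22] between these two groups. It has the form $h=\sum_{j=1}^rh_j$ on $\mathbb R^r$, where

$$h_1(x)=-\Psi(1)\Phi(x_1),\qquad h_j(x)=\Psi(-x_{j-1})\Phi(-x_j)-\Psi(x_{j-1})\Phi(x_j).$$

We use the following facts from [22].

- $\Psi$ and $\Phi$ are smooth, and they and their first two derivatives are bounded.
- $\Psi$ vanishes on $(-\infty,1/2]$.
- $h(0)-\inf h\le12r$, and $\|\nabla h(x)\|>1$ whenever $x_r=0$.

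Terms $h_j$ of equal parity involve disjoint coordinates. So their sums $h_{\rm o}$ and $h_{\rm e}$ have $L_0$-Lipschitz gradients for an absolute constant $L_0$. Set

$$a=\frac L{8L_0},\qquad s=\frac{\sqrt\epsilon}a,\qquad r=\Big\lfloor\frac{a\Delta}{12\epsilon}\Big\rfloor\ge2.$$

Give each agent of the first group the loss $\frac N{\lfloor N/4\rfloor}as^2h_{\rm o}(y/s)$. Give the last group the same loss with $h_{\rm e}$, and give all other agents the zero loss. Use exact gradients. Then $F(y)=as^2h(y/s)$, Assumption 3 holds, and $\|\nabla F(y)\|^2>\epsilon$ whenever $y_r=0$.

For $j\ge2$, the gradient of $h_j$ vanishes when $x_{j-1}=0$. Thus an oracle call can newly activate coordinate $j$ only at an owner of $h_j$ for which coordinate $j-1$ is already active. Consecutive terms belong to different groups. Activating coordinate $r$ therefore takes at least $(r-1)N/4=\Omega(NL\Delta/\epsilon)$ rounds, for every $E$.

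Finally, by [23, Theorem 1], a centralized zero-respecting method needs $\Omega(L\Delta\sigma^2/\epsilon^2)$ oracle calls to reach $\mathbb E\|\nabla F\|\le\sqrt\epsilon$ under Assumptions 3 and 4, when $\epsilon\le c_1L\Delta$. Give that instance to every agent. Since $T$ rounds contain at most $NET$ calls, the first term of (9) is also necessary. ∎

Theorem 1 leaves open whether the power of $N$ could be removed when $K$ is close to one and $\lambda$ is close to zero. It cannot.

**Theorem 3** *For every $K>1$ and $\lambda\in(0,1)$, there is $\beta>0$ such that, for infinitely many $N$, some mixing matrix satisfying Assumptions 1 and 2 has $\tau(W)\ge N^\beta$.*

The proof is given in the Appendix. Its matrices contain a small dense component, so the result concerns mixing by $W$. It is not a lower bound for algorithms that may reweight the links.

The threshold also determines the best asymptotic averaging rate on grids and similar networks.

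**Corollary 1** *Fix $K>1$. Let $G_N$ be connected graphs on $N$ vertices whose balls of radius $j$ have size bounded by a fixed polynomial in $j$. Say that $W$ has range $r$ if $W_{n,m}=0$ whenever $n$ and $m$ are at distance greater than $r$ in $G_N$.*

*If $\lambda_K<\lambda<1$, there is a fixed $r$ such that, for all large $N$, a mixing matrix of range $r$ satisfies Assumptions 1 and 2. If $\lambda<\lambda_K$, then for every fixed $r$ no such matrix exists for large $N$.*

*Proof:* The vertices of a connected graph can be ordered so that consecutive ones are at distance at most three [24]. In this order, $W^{N,c}$ has range $3(c+1)$. Choosing $p$ and $c$ as in the proof of Theorem 2 proves the first claim.

For the second claim, take $k=\mathcal O(\ln N)$ as in (7). The probability vector $S^{k/2}e_n$ is supported on $(\ln N)^{\mathcal O(1)}$ vertices. By Cauchy–Schwarz,

$$\operatorname{tr}S^k=\sum_n\|S^{k/2}e_n\|^2\ge N/(\ln N)^{\mathcal O(1)}.$$

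This contradicts (7), because $\alpha<1$. ∎

**Remark 2** *(Impact of asymmetry)* Since $\lambda_K=1/\cosh(\frac12\ln K)$, we have $\alpha\le(\ln K)^2/(8(1-\lambda))$. If $\ln K\le\sqrt{(1-\lambda)/\ln N}$, then (6) recovers the symmetric bound up to a logarithm. For $K=2$, the threshold is about $0.943$, and $\lambda=1/2$ gives $\alpha<0.09$.

**Remark 3** *(Impact on LSGT)* Replacing $W$ by $W^{\tau(W)}$ gives a matrix whose second singular value is at most $1/2$. Below the threshold, singular-value analyses such as [2], [5] therefore apply under Assumptions 1 and 2, at the communication factor (6).

Conversely, local steps do not remove the mixing time from the tracking error. Summing the local updates of LSGT over one round gives $V^{r+1}=WV^r+G^{r+1}-G^r$, where $V^r$ and $G^r$ stack the tracking variables and the gradients. For linear losses with zero sum and exact gradients, this becomes $V^r=W^rV^0$. For a suitable $V^0$, the squared tracking error then stays above a quarter of its initial value for all $r<\tau(W)$, regardless of the stepsize and $E$.

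## V. Conclusion

For doubly stochastic weights of fixed asymmetry $K$, a bound $\lambda$ on the second eigenvalue improves the worst-case network factor polynomially when $\lambda<2\sqrt K/(K+1)$. Above this value, it gives zero-respecting algorithms no improvement in order over connectivity alone. Any fixed asymmetry $K>1$ also permits polynomial mixing times.

Three questions are not settled here: the case $\lambda=\lambda_K$, the optimal exponent below the threshold, and whether a polynomial network factor is necessary there for all algorithms.

## APPENDIX: Proof of Theorem 3

We start from the slowly mixing matrix of Proposition 1 and shrink its spectrum in finitely many stages. Each stage adds polynomially many agents and applies a very small perturbation.

Fix $p,q,\kappa$ as in Section III. Let $\Omega=\kappa^{1/32}$, and fix $\theta<1$ with $\theta(\Omega+\Omega^{-1})>2$.

The first lemma is a pole-placement statement. It works with truncated power series of a characteristic polynomial, in the spirit of the nonnegative inverse eigenvalue problem [25].

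**Lemma 1** *Fix $b,s_\infty>0$ with $b<s_\infty(\Omega+\Omega^{-1})$. Let $N\to\infty$, $\ell=N^2$ and $s\to s_\infty$. Let $A$ be a real matrix of any order $\nu$, with $\|A\|\le1$ and all eigenvalues within $o(1)$ of $[-b,b]$. Let $C$ be the $\ell\times\ell$ matrix whose only nonzero entries are $C_{j+1,j}=s\sqrt\kappa$ and $C_{j,j+1}=s/\sqrt\kappa$.*

*Then there is a real matrix $\Gamma$ with $\|\Gamma\|=\mathcal O(N^{-7})$ such that all eigenvalues of $(A\oplus(C\otimes I_\nu))+\Gamma$ lie within $o(1)$ of $[-2s,2s]$.*

*Proof:* For large $N$, the filled ellipse

$$\mathcal D=\{s(\omega+\omega^{-1}):1\le|\omega|\le\Omega\}$$

contains a fixed neighborhood of $[-b,b]$. We first treat a scalar $\mu=s(\omega+\omega^{-1})\in\mathcal D$. All estimates are uniform in $\mu$.

*Step 1: a characteristic polynomial.* For a scalar $g_0$ and a vector $g=(g_1,\dots,g_\ell)^\top$, let

$$G(\mu)=\begin{bmatrix}\mu+g_0&N^7g^\top\\ N^{-7}e_1&C\end{bmatrix}.$$

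Write $z=s(w+w^{-1})$. The characteristic polynomial of the $j\times j$ version of $C$ is $\chi_j=s^j(w^{j+1}-w^{-j-1})/(w-w^{-1})$. Taking a Schur complement gives

$$\det(zI-G(\mu))=(z-\mu-g_0)\chi_\ell-\sum_{j=1}^\ell g_j(s\sqrt\kappa)^{j-1}\chi_{\ell-j}.$$

Substituting the formula for $\chi_j$, we obtain

$$\det(zI-G(\mu))=s^{\ell+1}\,\frac{w^{\ell+2}P(1/w)-w^{-\ell-2}P(w)}{w-w^{-1}},\tag{10}$$

where $P_0(x)=1-(\mu/s)x+x^2=(1-\omega x)(1-x/\omega)$ and

$$P(x)=P_0(x)-\frac{g_0}sx-\frac1{s^2}\sum_{j=1}^\ell g_j\kappa^{(j-1)/2}x^{j+1}.\tag{11}$$

Every polynomial of degree at most $\ell+1$ with constant term one has the form (11).

*Step 2: a zero-free choice of $P$.* Set $m=\lceil\ln N/\ln\Omega\rceil$ and $D=\lceil20m\Omega^m\rceil$. Choose

$$u(x)=-\sum_{k=1}^m\frac{\omega^k+\omega^{-k}}kx^k,\qquad P(x)=\sum_{i=0}^D\frac{u(x)^i}{i!}.$$

Then $P(0)=1$ and $\deg P\le mD=\mathcal O(N\ln^2N)=o(\ell)$. Each $\omega^k+\omega^{-k}$ is a real polynomial in $\mu$. Hence (11) defines real polynomials $g_j(\mu)$.

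For $|x|\le1$, we have $|u(x)|\le D/10$, and so

$$|P(x)-e^{u(x)}|\le\sum_{i>D}(e/10)^i\le e^{-D}<|e^{u(x)}|.$$

Thus $P$ has no zero in the closed unit disk.

On the circle $|x|=\kappa^{-1/2}$, we have $|\omega x|\le\Omega^{-15}$. There $u$ is the truncated series of the bounded function $\ln P_0$, with error $\mathcal O(\Omega^{-15m})$. Hence $|P-P_0|=\mathcal O(N^{-15})$ on this circle. Cauchy's estimate and (11) give

$$\max_{0\le j\le\ell}\ \sup_{\mu\in\mathcal D}|g_j(\mu)|=\mathcal O(N^{-15}).\tag{12}$$

*Step 3: the new eigenvalues.* Write $P(x)=\prod_i(1-a_ix)$ with $|a_i|<1$. If $s(w+w^{-1})$ is an eigenvalue of $G(\mu)$ with $|w|=r>1$, then (10) implies

$$r^{2\ell+4}=\Big|\frac{P(w)}{P(1/w)}\Big|\le\Big(\frac{1+r}{1-1/r}\Big)^{\deg P}.$$

Since $\deg P=o(\ell)$, this forces $r=1+o(1)$. So the spectrum of $G(\mu)$ lies within $o(1)$ of $[-2s,2s]$.

*Step 4: matrices.* Put $A$ in real Schur form by an orthogonal change of basis, and let $A_0$ be its block diagonal part. For a $2\times2$ diagonal block $A_i$ with eigenvalues $\mu\ne\bar\mu$,

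$$g_j(A_i)=g_j(\mu)I+\frac{g_j(\bar\mu)-g_j(\mu)}{\bar\mu-\mu}(A_i-\mu I).$$

The segment from $\mu$ to $\bar\mu$ stays a fixed distance away from the boundary of $\mathcal D$. Hence (12) and Cauchy's estimate for $g_j'$ give $\|g_j(A_0)\|=\mathcal O(N^{-15})$.

Let the first block row of $\Gamma$ be

$$\big[\,g_0(A_0),\ N^7g_1(A_0),\ \dots,\ N^7g_\ell(A_0)\,\big].$$

Let its block $(2,1)$ be $N^{-7}I_\nu$, and let all other blocks vanish. Then $\|\Gamma\|=\mathcal O(N^{-7}+N^{-8}\sqrt\ell)=\mathcal O(N^{-7})$.

Grouping the coordinates by Schur block makes the perturbed matrix block triangular. Triangularizing each $A_i$ over $\mathbb C$ then shows that its spectrum is the union of the spectra of $G(\mu)$ over the eigenvalues $\mu$ of $A$. Step 3 completes the proof. ∎

Consider a sequence, indexed by $n\to\infty$, of mixing matrices $W$ of asymmetry at most $K$ and order $N$ with $n\le N\le n^{\mathcal O(1)}$. For $\rho\in(0,1]$, call the sequence *$\rho$-good* if the following conditions hold.

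1. The nontrivial eigenvalues lie within $o(1)$ of $[-2\rho\sqrt{pq},2\rho\sqrt{pq}]$.
2. Some set $Z$ of agents has equal rows and equal columns, and the entries in $Z\times Z$ are at least $(\rho-o(1))/|Z|$.
3. $\|W^n-J\|\ge1/\sqrt2-o(1)$.

**Lemma 2** *If a $\rho$-good sequence exists, then so does a $\theta\rho$-good sequence.*

*Proof:* Let $W$, $N$ and $Z$ be as above. Let $\mathcal H$ be the space of zero-sum vectors that are constant on $Z$, and let $\nu=\dim\mathcal H\le N$. By condition 2, $W-J=A\oplus0$ as an orthogonal sum, where $A$ acts on $\mathcal H$.

*Step 1: an auxiliary matrix.* Put $\ell=N^2$ and $M=8N\ell$. Let $Y$ be the matrix of Proposition 1 with order $|Z|M/2$ and $c=|Z|M/4\ge n$. Among its odd agents above $c$, choose $\nu$ disjoint runs of $\ell$ consecutive odd agents.

For consecutive agents $j,j+2$ in a run, set

$$\widehat C_{j+2,j}=(1-n^{-1/2})p,\qquad\widehat C_{j,j+2}=(1-n^{-1/2})q,$$

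and let all other entries of $\widehat C$ be zero. By Proposition 1(b), the corresponding entries of $Y-\widehat C$ are $n^{-1/2}(p+o(1))$ and $n^{-1/2}(q+o(1))$. Since $\kappa<K$, both $Y+\widehat C$ and $Y-\widehat C$ are nonnegative with asymmetry at most $K$ for large $n$. Therefore

$$Y'=Y\otimes J_2+\widehat C\otimes(I_2-J_2)$$

is a mixing matrix of order $|Z|M$ and asymmetry at most $K$.

*Step 2: insertion.* Identify the agents of $Y'$ with $Z\times[M]$, and define

$$W_1=W\otimes J_M+\theta\rho\,(Y'-J_{|Z|M}),$$

where the second term is supported on $Z\times[M]$. On this block, the first term is constant and, for large $n$, exceeds $\theta\rho/(|Z|M)$. Hence $W_1$ is a mixing matrix of asymmetry at most $K$ and order $N'=8N^4$.

The second term acts only on zero-sum vectors supported on $Z\times[M]$. These vectors are orthogonal to $\mathcal H\otimes\mathbf 1$. Thus $W_1-J$ is orthogonally similar, up to zero blocks, to

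$$A\ \oplus\ (C\otimes I_\nu)\ \oplus\ \theta\rho(Y-J),\tag{13}$$

where $C$ is as in Lemma 1 with $s=\theta\rho(1-n^{-1/2})\sqrt{pq}$.

*Step 3: perturbation.* By the choice of $\theta$, Lemma 1 applies to the first two summands of (13) with $b=2\rho\sqrt{pq}$. Extend the resulting $\Gamma$ by zero, so that $\Gamma\mathbf 1=\Gamma^\top\mathbf 1=0$. Set

$$W'=(1-N^{-2})(W_1+\Gamma)+N^{-2}J.$$

Every entry of $(1-N^{-2})\Gamma+N^{-2}J$ equals $(1+o(1))N^{-6}/8$. Since $K>1$, the matrix $W'$ is a mixing matrix of asymmetry at most $K$ for large $n$. We check the three conditions for $\theta\rho$.

- Condition 1 follows from (13), Lemma 1 and Proposition 1(c).
- For condition 2, take the agents $Z'=[c]\times[2]$ of $Y'$. The ranges of $\Gamma$ and $\Gamma^\top$ consist of vectors that are constant on $Z'$. So these agents have equal rows and equal columns in $W'$. By Proposition 1(b), the entries in $Z'\times Z'$ are at least $(\theta\rho-o(1))/|Z'|$.
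- For condition 3, $W'$ and $W_1$ are contractions at distance $\mathcal O(N^{-2})$. Hence $\|W'^n-J\|\ge\|W_1^n-J\|-\mathcal O(nN^{-2})\ge\|A^n\|-o(1)$, and $\|A^n\|=\|W^n-J\|$. ∎

*Proof of Theorem 3:* By Proposition 1, the sequence $W^{10n,n}$ is $1$-good. Apply Lemma 2 a fixed number $i$ of times, where $\theta^i<\lambda$. For large $n$, the resulting matrices satisfy Assumptions 1 and 2, have order $n^{\mathcal O(1)}$, and have mixing time greater than $n$. ∎

## References

[1] S. Ge and T.-H. Chang, "Gradient tracking with multiple local SGD for decentralized non-convex learning," in *Proc. IEEE CDC*, 2023.

[2] S. Ge and T.-H. Chang, "Gradient and variable tracking with multiple local SGD for decentralized non-convex learning," arXiv:2302.01537, 2023.

[3] P. Di Lorenzo and G. Scutari, "NEXT: In-network nonconvex optimization," *IEEE Trans. Signal Inf. Process. Netw.*, vol. 2, 2016.

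[4] S. Pu and A. Nedić, "Distributed stochastic gradient tracking methods," *Math. Program.*, vol. 187, 2021.

[5] R. Xin, U. A. Khan, and S. Kar, "An improved convergence analysis for decentralized online stochastic non-convex optimization," *IEEE Trans. Signal Process.*, vol. 69, 2021.

[6] E. D. H. Nguyen, S. A. Alghunaim, K. Yuan, and C. A. Uribe, "On the performance of gradient tracking with local updates," in *Proc. IEEE CDC*, 2023.

[7] Y. Liu, T. Lin, A. Koloskova, and S. U. Stich, "Decentralized gradient tracking with local steps," *Optim. Methods Softw.*, vol. 40, 2025.

[8] Y. Lu and C. De Sa, "Optimal complexity in decentralized training," in *Proc. ICML*, 2021.

[9] K. Yuan, X. Huang, Y. Chen, X. Zhang, Y. Zhang, and P. Pan, "Revisiting optimal convergence rate for smooth and non-convex stochastic decentralized optimization," in *Proc. NeurIPS*, 2022.

[10] S. A. Alghunaim, H. Cai, and A. H. Sayed, "On the spectral dependence of decentralized stochastic gradient tracking," arXiv:2611.07958, 2026.

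[11] D. Jerison, "General mixing time bounds for finite Markov chains via the absolute spectral gap," arXiv:1310.8021, 2013.

[12] J. C. Mehta and L. J. Schulman, "Edge expansion and spectral gap of nonnegative matrices," in *Proc. SODA*, 2020.

[13] H. Hao and P. Barooah, "Improving convergence rate of distributed consensus through asymmetric weights," in *Proc. ACC*, 2012.

[14] J. M. Hendrickx and J. N. Tsitsiklis, "Convergence of type-symmetric and cut-balanced consensus seeking systems," *IEEE Trans. Autom. Control*, vol. 58, 2013.

[15] P. Diaconis, S. Holmes, and R. M. Neal, "Analysis of a nonreversible Markov chain sampler," *Ann. Appl. Probab.*, vol. 10, 2000.

[16] O. Angel and A. E. Holroyd, "Perfect shuffling by lazy swaps," *Electron. Commun. Probab.*, vol. 23, 2018.

[17] C. Castro and S. J. Cox, "Achieving arbitrarily large decay in the damped wave equation," *SIAM J. Control Optim.*, vol. 39, 2001.

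[18] L. N. Trefethen and M. Embree, *Spectra and Pseudospectra*. Princeton University Press, 2005.

[19] A. J. Schwenk, "Tight bounds on the spectral radius of asymmetric nonnegative matrices," *Linear Algebra Appl.*, vol. 75, 1986.

[20] S. Arora, B. Barak, and D. Steurer, "Subexponential algorithms for unique games and related problems," *J. ACM*, vol. 62, 2015.

[21] R. Bhatia, *Matrix Analysis*. Springer, 1997.

[22] Y. Carmon, J. C. Duchi, O. Hinder, and A. Sidford, "Lower bounds for finding stationary points I," *Math. Program.*, vol. 184, 2020.

[23] Y. Arjevani, Y. Carmon, J. C. Duchi, D. J. Foster, N. Srebro, and B. Woodworth, "Lower bounds for non-convex stochastic optimization," *Math. Program.*, vol. 199, 2023.

[24] J. J. Karaganis, "On the cube of a graph," *Canad. Math. Bull.*, vol. 11, 1968.

[25] K. H. Kim, N. S. Ormes, and F. W. Roush, "The spectra of nonnegative integer matrices via formal power series," *J. Amer. Math. Soc.*, vol. 13, 2000.
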